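\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}
\tcbset{boxsep=0mm,boxrule=0pt,colframe=white,arc=0mm,left=1mm,right=1mm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Acceleration\\ for Polyak's Heavy-Ball on Convex Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polyak's Heavy-ball method dates back to 1964. In 2023, Orvieto gave a Lyapunov function showing that a Heavy-ball scheme with increasing momentum and any friction $r\ge2$ converges at the rate $O(1/k^2)$ on convex quadratics. His proof expands the increments of two parts of this function, and then establishes positivity by a separate Schur complement argument. We prove the same theorem, with the same step-sizes and constants, by completing a square in two ways. This writes two consecutive values of the Lyapunov function as one and the same squared norm plus two different multiples of one non-negative number. Positivity, monotonicity and the rate can then be read off together.
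\end{abstract}

\section{Introduction}
We consider the minimization of a convex quadratic
\begin{equation}
f(q)=f^*+\tfrac12\langle q-q^*,A(q-q^*)\rangle,\qquad q\in\R^d,
\label{eq:f}
\end{equation}
where $A$ is symmetric positive semidefinite and may be singular. We write $L:=\lambda_{\max}(A)$.

\subsection{Acceleration without a shifted gradient}
Nesterov's method~\cite{nesterov} reaches the rate $O(1/k^2)$ on smooth convex functions by combining momentum with a gradient taken at an extrapolated point. Polyak's Heavy-ball~\cite{polyak} has the momentum but takes the gradient at the current iterate. On quadratics, this is enough. Flammarion and Bach~\cite{flammarion} showed it for the momentum $\frac{k-1}{k+1}$ by computing eigenvalues. Orvieto~\cite{orvieto} extended their result to the family
\begin{equation}
\tag{\texttt{HB}$r$}
q_{k+1}=q_k+\frac{k-1}{k+r-1}(q_k-q_{k-1})-h^2\,\frac{k+\frac{r-2}{2}}{k+r-1}\,\nabla f(q_k),\qquad k\ge0,
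\end{equation}
with friction $r\ge2$ and step-size $h^2>0$. His Lyapunov function is that of Su, Boyd and Cand\`es~\cite{su}, corrected by a cross term which comes from the St\"ormer--Verlet integrator.

The cross term has no sign, and this is what makes the proof in~\cite{orvieto} long. The function is split in two, and the increment of each part is expanded in a lemma of its own. The mixed products cancel once the two expansions are added. A second argument, with an auxiliary parameter and a block matrix, then gives positivity and the rate.

\subsection{Contributions}
This note gives a proof of the main theorem of~\cite{orvieto} in which none of these steps is needed.
\begin{enumerate}
\item In Section~\ref{sec:energy}, we write the St\"ormer--Verlet energy as a square plus a remainder, in two symmetric ways.
\item In Section~\ref{sec:main}, we observe that, for every $r$, the \texttt{HB}$r$ update makes the first square at step $k$ equal to the second square at step $k+1$. The whole theorem follows by comparing the remainders.
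\end{enumerate}
The proof is self-contained. It consists of equation~\ref{eq:squares} and Section~\ref{sec:proof}.

\paragraph{Related works.}
The algorithm, the Lyapunov function and the theorem are Orvieto's. The variables $u_k,w_k$ and the matrices $C,D$ below also occur, up to notation, in the positivity part of his proof, whose Schur complement corresponds to our first square. What we add is to write the update itself in these variables and to use the second square. We know of no other proof of the full theorem. The sequel~\cite{orvieto26} develops Verlet energies for constant momentum and strongly convex objectives.

The underlying device is classical for orthogonal polynomials: one uses a three-term recurrence to write a quadratic form in two ways, and subtracts. See the Dombrowski--Fricke identity~\cite{dombrowski} and the proof of Proposition~3.1 in Berg and Szwarc~\cite{berg}. On quadratics, \texttt{HB}$r$ is the recurrence of the normalized ultraspherical polynomials of parameter $r/2$, and momentum methods built on Jacobi polynomials are well studied~\cite{brakhage,velikanov}. For $d=1$ and $r=3$, our computation amounts to the textbook identity $k^2P_k^2+(1-x^2)(P_k')^2=k^2P_{k-1}^2+(1-x^2)(P_{k-1}')^2$ for Legendre polynomials. We use no result from this theory.

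\section{From the Verlet energy to two squares}
\label{sec:energy}
Define the symmetric matrices
\[
C:=I-\frac{h^2}{2}A,\qquad D:=I-C^2=h^2A-\frac{h^4}{4}A^2,
\]
and, for $u,w\in\R^d$, the energy $E(u,w):=\|u-w\|^2+h^2\langle Au,w\rangle$. Since $h^2A=2I-2C$, we have $E(u,w)=\|u\|^2-2\langle Cu,w\rangle+\|w\|^2$. Completing the square in $w$, or else in $u$, gives
\begin{equation}
E(u,w)\;=\;\|Cu-w\|^2+\langle u,Du\rangle\;=\;\|u-Cw\|^2+\langle w,Dw\rangle.
\label{eq:squares}
\end{equation}

\paragraph{The undamped case.}
To see how this will be used, consider the St\"ormer--Verlet method for the oscillator $\ddot u=-Au$. Its update $u_{k+1}-2u_k+u_{k-1}=-h^2Au_k$ can be written as
\[
u_{k+1}-Cu_k=Cu_k-u_{k-1}.
\]
So the second square in $E(u_{k+1},u_k)$ equals the first square in $E(u_k,u_{k-1})$. Both remainders are $\langle u_k,Du_k\rangle$, and we recover the well-known fact that $E$ is conserved. This is the case $r=2$ of \texttt{HB}$r$, after the substitution $u_k=k(q_k-q^*)$ of~\cite{flammarion}. For $r>2$ the squares will still agree, and only the weights of the remainders will differ.

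\section{Accelerated Heavy-ball methods for convex quadratics}
\label{sec:main}

\subsection{The guarantee for every friction}
The following is Theorem~1 of~\cite{orvieto}. The explicit bound in equation~\ref{eq:rate} is the one obtained in the proof given there.

\begin{tcolorbox}
\begin{theorem}
\label{thm:main}
Let $f$ be as in equation~\ref{eq:f} and let $r\ge2$. Run \texttt{HB}$r$ from any $q_{-1},q_0\in\R^d$, set $p_k:=(q_k-q_{k-1})/h$, and define
\begin{multline*}
V_k:=2(k+r-2)^2h^2(f(q_k)-f^*)+\|h(k-1)p_k+(r-1)(q_k-q^*)\|^2\\
-h^2(k+r-2)\langle\nabla f(q_k),\,h(k-1)p_k+(r-1)(q_k-q^*)\rangle.
\end{multline*}
If $h^2L\le4$, then $0\le V_{k+1}\le V_k$ for all $k\ge0$. If $h^2L<4$, then for all $k\ge0$ with $k+r-2>0$,
\begin{equation}
f(q_k)-f^*\le\frac{V_0}{2h^2\left(1-\frac{h^2L}{4}\right)(k+r-2)^2}.
\label{eq:rate}
\end{equation}
In particular, $h^2=2/L$ gives $\displaystyle f(q_k)-f^*\le\frac{LV_0}{2(k+r-2)^2}$.
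\end{theorem}
\end{tcolorbox}

\subsection{Proof of the theorem}
\label{sec:proof}
\begin{proof}
Set $x_k:=q_k-q^*$, $\;u_k:=(k+r-2)x_k$ and $w_k:=(k-1)x_{k-1}$. Then $\nabla f(q_k)=Ax_k$ and $h(k-1)p_k+(r-1)x_k=u_k-w_k$, so
\[
V_k=h^2\langle Au_k,u_k\rangle+\|u_k-w_k\|^2-h^2\langle Au_k,u_k-w_k\rangle=E(u_k,w_k).
\]
Multiplied by $k+r-1$, the \texttt{HB}$r$ update reads $u_{k+1}+w_k=(2k+r-2)\,Cx_k$. Since $(2k+r-2)x_k=u_k+w_{k+1}$, this says that
\[
u_{k+1}-Cw_{k+1}=Cu_k-w_k=:z_k.
\]
Apply the first form in equation~\ref{eq:squares} to $V_k$, and the second to $V_{k+1}$:
\begin{equation}
\boxed{\;
\begin{aligned}
V_k&=\|z_k\|^2+(k+r-2)^2\,\langle x_k,Dx_k\rangle,\\
V_{k+1}&=\|z_k\|^2+k^2\,\langle x_k,Dx_k\rangle.
\end{aligned}\;}
\label{eq:pair}
\end{equation}
Because $A^2\preceq LA$ and $h^2L\le4$, we have
\[
\langle x_k,Dx_k\rangle\ge2h^2\Big(1-\frac{h^2L}{4}\Big)(f(q_k)-f^*)\ge0.
\]
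As $0\le k\le k+r-2$, equation~\ref{eq:pair} gives $0\le V_{k+1}\le V_k$. Its first line then gives $(k+r-2)^2\langle x_k,Dx_k\rangle\le V_k\le V_0$, and equation~\ref{eq:rate} follows from the last display.
\end{proof}

The argument also accounts for two features of \texttt{HB}$r$.
\begin{itemize}
\item The factor $k+\frac{r-2}{2}$ in the step-size is the average of the weights $k+r-2$ and $k$ that $x_k$ carries in $u_k$ and in $w_{k+1}$. This is why the two squares agree.
\item The condition $r\ge2$ says that the second weight is at most the first. At $r=2$ they coincide, and $V_k$ is constant.
\end{itemize}

\subsection{Two exact checks in one dimension}
These examples are not needed for the proof. They show that neither the constant at $h^2=2/L$ nor the strict inequality $h^2L<4$ can be improved in Theorem~\ref{thm:main}. Take $f(q)=Lq^2/2$ on $\R$, with $L>0$.
\begin{itemize}
\item Let $r=2$, $h^2=2/L$ and $q_{-1}=q_0$. Then $C=0$, $V_0=q_0^2$ and $q_1=q_0$, and the update is $(k+1)q_{k+1}=-(k-1)q_{k-1}$. Hence $f(q_k)=LV_0/(2k^2)$ for every odd $k$.
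\item Let $r\ge2$ and $h^2=4/L$. Then $C=-1$, and by induction $q_k=(-1)^{k-1}q_1$ for $k\ge1$. Hence $f(q_k)$ does not tend to zero unless $q_1=0$.
\end{itemize}

\section{Conclusion}
Orvieto's theorem reduces to the two lines of equation~\ref{eq:pair}: a step of \texttt{HB}$r$ keeps the term $\|z_k\|^2$ and lowers the weight of a non-negative remainder from $(k+r-2)^2$ to $k^2$. The proof relies on $f$ being quadratic, and some restriction of this kind is unavoidable. Ma and Zhang~\cite{ma} recently showed that no deterministic, predetermined schedule of non-negative step-sizes and momenta in $[0,1)$ gives the last Heavy-ball iterate a worst-case $O(1/k^2)$ rate over all smooth convex functions.

\end{document}
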